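# Half a Bit: The Best Constant for Computable Minimum Description Length Estimators

Claude

*Autonomous unpublished manuscript*

Vovk constructed a computable estimator for the Bernoulli model whose two-part code is within an additive constant of the shortest one, the parameter being charged its prefix complexity given the sample size $n$. He remarked that, for a suitable complexity function, the exact minimizer is computable. We show that it never is. The least possible constant, over all optimal prefix coding schemes and all computable estimators, is exactly $1/2$ bit. For every $d$-dimensional exponential family on a finite alphabet with integer statistics and rational weights, it is exactly $d/(d+1)$. Any smaller constant requires $\frac d2\log n-O(1)$ bits of advice, even if it may be exceeded with a sufficiently small fixed probability. For a suitable scheme, $\frac d2\log n+O(1)$ bits of advice give the exact minimizer.

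## 1. MAIN RESULTS

Let $Y$ be an alphabet of $m$ letters, let $h$ be a positive rational-valued function on $Y$, and let $T:Y\to\mathbb Z^d$, $d\ge1$, be a function whose values affinely span $\mathbb R^d$. For $\eta\in\mathbb R^d$ put

$$\psi(\eta):=\log\sum_y h(y)2^{\langle\eta,T(y)\rangle},\qquad \theta^\eta_y:=h(y)2^{\langle\eta,T(y)\rangle-\psi(\eta)},$$

where $\log$ is to base 2. Our *model* is $\{P_\theta\mid\theta\in\Theta\}$, where $\Theta$ is the closure of the set of probability vectors $\theta^\eta$ and $P_\theta\{y\}=\theta_y$. Examples are the Bernoulli model ($d=1$), the family of all distributions on $Y$ ($d=m-1$), and hierarchical log-linear models for contingency tables. The model is fixed throughout. We ask:

> How close to the shortest two-part description of the data can an algorithm come?

We write $f\le^+g$ for $f\le g+O(1)$ and $f\le^\cdot g$ for $f=O(g)$. The symbols $\ge^+$ and $=^+$ have the corresponding meanings.

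A *prefix coding scheme* is a partial computable function $U:\{0,1\}^*\times\mathbb Z\to\mathbb Z$ such that each $U(\cdot,n)$ has a prefix-free domain. Let $K_U(i\mid n)$ be the least length of a string $p$ with $U(p,n)=i$. The scheme is *optimal* if $K_U\le^+K_{U'}$ for every scheme $U'$. For $\theta\in\Theta$, let $K_U(\theta\mid n)$ be the minimum of $K_U(i\mid n)$ over the Gödel numbers $i$ of $\theta$; it is infinite if $\theta$ is not computable. When additive constants do not matter, $K$ denotes $K_U$ for any optimal $U$.

For data $x\in Y^n$, $n\ge1$, define, following Vovk [17],

$$L_\theta(x):=-\log P^n_\theta\{x\},\qquad \mathrm{DL}_\theta(x):=L_\theta(x)+K_U(\theta\mid n),\qquad \mathrm{DL}(x):=\min_{\theta\in\Theta}\mathrm{DL}_\theta(x). \tag{1}$$

The *excess* of an estimator $E$ at $x$ is

$$\Delta(E,x):=\mathrm{DL}_{E(x)}(x)-\mathrm{DL}(x).$$

An estimator is *computable* if some algorithm maps each nonempty $x$ to a Gödel number of $E(x)$.

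Our lower bound concerns each sample size separately. An *$n$-estimator* is a map $E:Y^n\to\Theta$ with computable values. A *table* for $E$ lists a Gödel number of $E(x)$ for every $x\in Y^n$. Let $\operatorname{size}(E)$ be the least plain Kolmogorov complexity, given $n$, of a table for $E$. The restrictions of a computable estimator to the sets $Y^n$ have bounded size. We call an $n$-estimator *$(c,\delta)$-accurate* if

$$P^n_\theta\{x\mid\Delta(E,x)>c\}\le\delta\qquad\text{for all }\theta\in\Theta .$$

**THEOREM 1.** *Let $U$ be any optimal scheme and let $0\le c<d/(d+1)$. There is $\delta>0$ such that, for all $n$ and all $(c,\delta)$-accurate $n$-estimators $E$,*

$$\operatorname{size}(E)\ge^+\tfrac d2\log n .$$

Here $\delta$ and the additive constant depend only on the model, $U$ and $c$. The next theorem shows that neither $d/(d+1)$ nor $\frac d2\log n$ can be improved.

**THEOREM 2.** *There is an optimal scheme $U$, depending on the model, with the following properties.*

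(a) *Some computable estimator $E$ satisfies $\Delta(E,x)\le d/(d+1)$ for all $n\ge1$ and all $x\in Y^n$.*

(b) *For every $n$, some $n$-estimator $E_n$ has excess zero everywhere and $\operatorname{size}(E_n)\le^+\frac d2\log n$.*

**COROLLARY.** *The minimum of $\sup_x\Delta(E,x)$ over all optimal schemes and all computable estimators is $d/(d+1)$. In particular, it is $1/2$ for the Bernoulli model and $1-1/m$ for the family of all distributions on $m$ letters.*

For the scheme of Theorem 2, the advice needed to guarantee excess at most $c$ is thus $O(1)$ when $c\ge d/(d+1)$, and $\frac d2\log n+O(1)$ for every smaller $c\ge0$.

The value $d/(d+1)$ depends on descriptions having whole numbers of bits. The impossibility of exact minimization does not. To state this, allow $K_U(\theta\mid n)$ in (1) to be replaced by a function $\kappa(\theta\mid n)$ with values in $\mathbb R\cup\{\infty\}$, and define excess and accuracy accordingly.

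**THEOREM 3.** (a) *Let $\kappa=^+K$; no effectiveness of $\kappa$ is assumed. There are $\varepsilon,\delta>0$ such that $\operatorname{size}(E)\ge^+\frac d2\log n$ for all $n$ and all $(\varepsilon,\delta)$-accurate $n$-estimators $E$.*

(b) *For every $\varepsilon>0$ there are a universal lower semicomputable semimeasure $\mathbf m(i\mid n)$ and a computable estimator whose excess is everywhere at most $\varepsilon$ when $\kappa(\theta\mid n)$ is the minimum of $-\log\mathbf m(i\mid n)$ over the Gödel numbers $i$ of $\theta$.*

So with fractional code lengths the infimum of the possible constants is zero, and it is not attained.

## 2. CONNECTIONS WITH VOVK'S THEOREM

Theorem 2 of [17] gives a computable estimator of bounded excess for the Bernoulli model. The conference version [16] also treats two one-parameter Gaussian families. A change of optimal scheme changes the excess by a bounded amount. Our Theorem 2(a) therefore extends Vovk's theorem, for every optimal scheme, to all the models of Section 1. We make no claim about running time.

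In [17, Section 3] Vovk discusses the exact minimizer $\check\theta(x)=\arg\min_\theta\mathrm{DL}_\theta(x)$ and asserts in passing that a special choice of the complexity function makes it computable. Theorem 1 refutes this for every optimal scheme and every rule for breaking ties. Theorem 3(a) refutes it for every function within a constant of $K$. None of the theorems of [17] relies on the assertion.

The difficulty is easy to describe informally. By giving a discount to the points of Vovk's net, one can force the minimum to be attained on the net. One must still decide which of two adjacent net points wins, and that decision reveals information about their complexities.

Suppose that the excess is at most $c<1/2$, and let the number of ones in $x$ increase by one. After subtracting the maximum likelihood code length, $\mathrm{DL}(x)$ hardly changes, so $\mathrm{DL}_{E(x)}(x)$ changes by less than $1/2$. We can compute the change in its likelihood term. The change in its complexity term is an integer, so rounding recovers that too. Adding up these changes, we can locate a net point of high complexity, which is Berry's paradox.

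We use two ideas from [17]. One is a net whose spacing is of order $n^{-1/2}$ in the Fisher metric. The other is that the loss in likelihood incurred by moving the parameter dominates the cost of describing the move. They underlie Lemma 1(a) and inequality (12) below.

## 3. CONNECTIONS WITH ALGORITHMIC STATISTICS AND ROUNDING

Estimation by minimum complexity was studied by Barron and Cover [3]. When all finite sets are allowed as models, Vereshchagin and Vitányi [15] proved strong noncomputability results for the shortest two-part code under a bound on model complexity. Adriaans and Vitányi [1] studied approximations to that code, and noted that results of this kind do not transfer directly to classical families such as the Bernoulli model. Li, Mao, Teng and Yang [9] showed that MDL prediction tolerates any fixed additive excess. We know of no earlier positive lower bound on the excess of computable estimators in Vovk's setting that holds for all optimal schemes.

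The number $d+1$ enters through Lebesgue's covering theorem. It has the same topological origin in deterministic rounding: for a partition of $\mathbb R^d$ into uniformly bounded pieces, some small ball meets $d+1$ pieces, and this is sharp (Vander Woude et al. [14]). Other applications of topology to Kolmogorov complexity are given by Romashchenko and Shen [13]. That computability properties of complexity can depend on the optimal scheme is known from Muchnik and Positselsky [12].

For Theorem 2 an arbitrary rounding partition is not enough. We need a partition defined by comparing code lengths, whose pieces can be coloured with $d+1$ colours so that two codes of the same colour are never nearly tied for the minimum. We obtain it by perturbing the code lengths and passing to a barycentric subdivision. The perturbation is in the spirit of the use of weights [6] and of the local lemma [4] to remove near-degeneracies from Delaunay triangulations. The proof of Theorem 3(a) uses an approximate form of the envelope argument, by which optimizers determine the optimal value up to a constant (see [11]).

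## 4. PROOFS

### 4.1. Preliminaries

We use the following standard results.

- *Coding theorem* [10]. If $\nu(z\mid n)\ge0$ is lower semicomputable and $\sum_z\nu(z\mid n)\le1$ for every $n$, then $\nu(z\mid n)\le^\cdot2^{-K(z\mid n)}$.
- *Kraft–Chaitin theorem* [7]. Suppose that requests $(l,i)$ are enumerated effectively in $n$, with $\sum2^{-l}\le1$ for each $n$. Then some prefix coding scheme has, given $n$, one description of length $l$ and value $i$ for each request, and no other descriptions.
- *Lebesgue's covering theorem* [8]. If finitely many closed sets cover a $d$-dimensional cube and no point belongs to $d+1$ of them, then one of them meets two opposite faces.
- *Local lemma* [2]. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $k$ of the others. If $ep(k+1)\le1$, then with positive probability none occurs.

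Put $\Gamma:=\operatorname{conv}T(Y)$, $\mu(\theta):=\sum_y\theta_yT(y)$ and $T(x):=\sum_iT(x_i)$. Norms are Euclidean. Square roots and integer parts of vectors are taken coordinatewise.

The function $\psi$ is convex with bounded Hessian, and $\nabla\psi(\eta)=\mu(\theta^\eta)$ is a diffeomorphism of $\mathbb R^d$ onto the interior of $\Gamma$ [5]. By compactness, $\mu(\Theta)=\Gamma$. Every strictly positive $\theta\in\Theta$ equals $\theta^\eta$, where $\eta$ is a fixed linear function of the vector $(\log(\theta_y/h(y)))_y$.

For $t\in n\Gamma$ choose $\hat\theta(t)\in\Theta$ with mean $t/n$. When $t/n$ is interior, choose $\hat\theta(t)=\theta^{\hat\eta(t)}$, where $\nabla\psi(\hat\eta(t))=t/n$. Put

$$r_\theta(t):=nD(\hat\theta(t)\,\|\,\theta),\qquad \ell(\eta,t):=n\psi(\eta)-\langle\eta,t\rangle,$$

where $D$ is the Kullback–Leibler divergence in bits. For $\theta=\theta^\eta$, both $L_\theta(x)$ and $r_\theta(T(x))$ differ from $\ell(\eta,T(x))$ by terms independent of $\eta$. By continuity,

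$$L_\theta(x)=L^*(x)+r_\theta(T(x))\qquad\text{for all }\theta\in\Theta, \tag{2}$$

with $L^*(x)$ finite and independent of $\theta$. When $t/n$ is interior,

$$r_{\theta^\eta}(t)=\ell(\eta,t)-\ell(\hat\eta(t),t). \tag{3}$$

Since divergence dominates squared Hellinger distance,

$$\tfrac n4\,|\theta-\hat\theta(t)|^2\le n\,\Big|\sqrt\theta-\sqrt{\hat\theta(t)}\Big|^2\le r_\theta(t). \tag{4}$$

The rest of this subsection serves both lower bounds. Fix $\kappa=^+K$ and put

$$g(t):=\min_\theta\big(r_\theta(t)+\kappa(\theta\mid n)\big).$$

The minimum exists because only finitely many $\theta$ have complexity below a given bound. Call $\theta$ *$c$-optimal at $t$* if $r_\theta(t)+\kappa(\theta\mid n)\le g(t)+c$. By (2), $\Delta(E,x)\le c$ exactly when $E(x)$ is $c$-optimal at $T(x)$.

Fix a closed axis-parallel cube $Q$ with rational vertices in the interior of $\Gamma$, and put $s:=\lceil\sqrt n\rceil$. Call $t\in\mathbb R^d$ *central* if it is within distance $s$ of $nQ$. The lower bounds need only be proved for large $n$. We may therefore assume that all points within $(1+\sqrt d)s$ of $nQ$ lie in $nQ'$, for a fixed closed cube $Q'$ in the interior of $\Gamma$. On $nQ'$ the coordinates of $\hat\theta$ are bounded away from zero, and

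$$|\hat\eta(t)-\hat\eta(t')|\le^\cdot|t-t'|/n. \tag{5}$$

**LEMMA 1.** *For large $n$ and central $t$ the following hold, with constants depending only on the model, $Q$ and $\kappa$.*

(a) $g(t)=^+K(\lfloor t/s\rfloor\mid n)$.

(b) *Every $\theta$ that is $2$-optimal at $t$ has the form $\theta^\eta$ with $|\eta-\hat\eta(t)|\le^\cdot1/s$.*

(c) *There is an integer $C_0\ge1$ such that, if $\theta^\eta$ is $2$-optimal at $t$, $t'$ is central, $|t'-t|\le s$ and $|\eta'-\eta|\le1/s$, then*

$$|r_{\theta^{\eta'}}(t')-r_{\theta^\eta}(t)|\le C_0\Big(\frac{|t'-t|}s+s|\eta'-\eta|\Big),\qquad |g(t')-g(t)|\le C_0\frac{|t'-t|}s .$$

*Proof.* Put $a:=\lfloor t/s\rfloor$. A Gödel number of $\hat\theta(sa)$ can be computed from $n$ and $a$. By (3), (5) and Taylor's formula, $r_{\hat\theta(sa)}(t)\le^\cdot1$. Hence $g(t)\le^+K(a\mid n)$.

Conversely, from $n$ and a Gödel number of $\theta$ we can compute $a'\in\mathbb Z^d$ that is within 1 of $n\mu(\theta)/s$ in each coordinate. By (4), $|a-a'|\le^\cdot1+\sqrt{r_\theta(t)}$. The vector $a-a'$ can be described in $2d\log(2+|a-a'|)+O(1)$ bits, so

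$$K(a\mid n)\le^+\kappa(\theta\mid n)+\tfrac12r_\theta(t).$$

This completes (a).

If $\theta$ is 2-optimal, the same two inequalities give $r_\theta(t)\le^+\frac12r_\theta(t)$. Thus $r_\theta(t)\le^\cdot1$, and $|\theta-\hat\theta(t)|\le^\cdot1/s$ by (4). Taking logarithms of the coordinates gives (b).

The gradients of (3) in $\eta$ and in $t$ are $n\nabla\psi(\eta)-n\nabla\psi(\hat\eta(t))$ and $\hat\eta(t)-\eta$. By (b) and (5), they are $O(s)$ and $O(1/s)$ on the segment from $(\eta,t)$ to $(\eta',t')$. This proves the first inequality in (c). The second follows by applying the first to minimizers at $t$ and at $t'$. ∎

An accurate estimator may fail on some samples. The next lemma extracts from it a reliable answer at every integer point of $nQ$.

**LEMMA 2.** *Let $0\le c<1$, and let $\gamma\in(0,1]$ be rational. There are $\delta>0$ and an algorithm with the following property. Given a large $n$, a table of a $(c,\delta)$-accurate $n$-estimator, and $t\in nQ\cap\mathbb Z^d$, it outputs $\xi(t)\in\mathbb Q^d$ for which there is $\eta(t)$ such that $\theta^{\eta(t)}$ is $(c+\gamma)$-optimal at $t$ and*

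$$|\xi(t)-\eta(t)|\le\gamma/s,\qquad |r_{\theta^{\xi(t)}}(t)-r_{\theta^{\eta(t)}}(t)|\le\gamma .$$

*Proof.* Let $X$ be the set of $x\in Y^n$ with $|T(x)-t|<\gamma s/(2C_0)$. Probabilities in this proof refer to $P^n_{\hat\theta(t)}$.

There is $\delta_0>0$ such that $X$ has probability at least $\delta_0$ for all large $n$ and all $t\in nQ$. Otherwise its probability would tend to zero along a sequence with $n\to\infty$ and $t/n$ convergent. Along that sequence $(T(x)-t)/s$ converges in distribution to a centred Gaussian, by Lindeberg's theorem. The limit gives positive mass to every open ball about the origin, a contradiction.

Call $x\in X$ *good* if $\Delta(E,x)\le c$. For good $x$, Lemma 1(c) shows that $E(x)$ is $(c+\gamma)$-optimal at $t$. Hence $E(x)=\theta^{\eta_x}$ with $|\eta_x-\hat\eta(t)|\le^\cdot1/s$.

For all $x\in X$ in parallel, the algorithm tries to verify that $E(x)$ is strictly positive. When it succeeds, so that $E(x)=\theta^{\eta_x}$, it computes a point $\xi_x$ of the lattice $\frac{\gamma}{C_0ds}\mathbb Z^d$ within $\gamma/(C_0s)$ of $\eta_x$. Every good $x$ produces such a point. The good samples together produce at most $k$ distinct points, where $k$ does not depend on $n$, $t$ or $E$.

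Choose a positive rational $\delta<\delta_0/(k+1)$. The good samples have probability greater than $k\delta$, so some lattice point is produced by a set of samples of probability greater than $\delta$. These probabilities are computable reals. The algorithm waits until it has verified this for some lattice point, and outputs that point.

By accuracy, the set of samples producing the output contains a good $x$. Take $\eta(t):=\eta_x$. The last inequality of the lemma follows from Lemma 1(c). ∎

A *cell* is a set $\{t\in\mathbb Z^d\mid\lfloor t/s\rfloor=a\}$. An *$N$-block* is a set $\{t\in\mathbb Z^d\mid\lfloor t/(Ns)\rfloor=z\}$ that is contained in $nQ$; it consists of $N^d$ cells. A point $t^*$ of an $N$-block is a *$b$-peak* if at least $N$ cells of the block contain a point $t$ with $g(t)\le g(t^*)+b$.

**LEMMA 3.** *For every $b$ there is $N\ge4$ such that any list containing one $b$-peak from each $N$-block has plain complexity at least $\frac d2\log n-O(1)$ given $n$.*

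*Proof.* Let $N=2^j$, $j\ge2$, and let $Z$ be the number of $N$-blocks. For fixed $j$ and large $n$, $\log Z\ge^+\frac d2\log n$. It suffices to show that, for a sufficiently large $j$, no such list has a program $p$ of length at most $\log Z-1$. The constants below do not depend on $j$ or $b$.

Number the blocks lexicographically, and number the binary strings in order of increasing length. If $p$ is that short, some block has the same number as $p$. Let $z$ be its index. From $n$, $j$ and $z$ we can recover $p$, then the list, and then the listed peak $t^*$ of this block. By Lemma 1(a),

$$g(t^*)\le^+K(z\mid n)+2\log j .$$

Apply the coding theorem to

$$\nu(z\mid n):=\sum_{i\ge2}i^{-2}\sum_{a:\ \lfloor a/2^i\rfloor=z}2^{-K(a\mid n)} .$$

It shows that the sum of $2^{-K(a\mid n)}$ over the cells of our block is $O(j^22^{-K(z\mid n)})$. Among any $2^j$ of these cells, one therefore has

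$$K(a\mid n)\ge^+K(z\mid n)+j-2\log j .$$

Since $t^*$ is a $b$-peak, Lemma 1(a) gives $j-4\log j\le^+b$. This is false for large $j$. ∎

### 4.2. Proof of Theorem 1

Take $\kappa=K_U$ and a rational $\gamma>0$ with $c+6\gamma<d/(d+1)$. Let $\delta$ be given by Lemma 2, and let $N$ be given by Lemma 3 for $b=1$. It suffices to compute a 1-peak of each $N$-block from a large $n$ and a table of a $(c,\delta)$-accurate estimator.

For every $t$ in the block, compute a rational $\rho(t)$ within $\gamma$ of $r_{\theta^{\xi(t)}}(t)$. Put

$$f(t):=\rho(t)+K_U(\theta^{\eta(t)}\mid n).$$

The algorithm does not know $f(t)$, but it knows $f(t)$ modulo 1. By Lemma 2,

$$g(t)-2\gamma\le f(t)\le g(t)+c+3\gamma. \tag{6}$$

Call two points of the block *neighbours* if they differ by at most 1 in each coordinate. For large $n$, Lemma 1(c) gives $|g(t)-g(t')|\le\gamma$ for neighbours. Hence

$$|f(t)-f(t')|\le c+6\gamma<\frac d{d+1}. \tag{7}$$

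Join neighbours $t,t'$ by an edge if $\rho(t)-\rho(t')\equiv\omega\pmod1$ for some $\omega$ with $|\omega|\le1/(d+1)$. In that case $f(t)-f(t')-\omega$ is an integer, and by (7) its absolute value is less than 1. Thus $f(t)-f(t')=\omega$. We can therefore compute the graph, and all differences of $f$ within each connected component.

Among any $d+1$ points of the circle $\mathbb R/\mathbb Z$, two are within distance $1/(d+1)$. So $d+1$ pairwise neighbouring points cannot lie in $d+1$ different components.

Replace each point of the block by the closed unit cube centred at it, and take the union of these cubes over each component. The resulting closed sets cover a cube. Unit cubes with a common point have pairwise neighbouring centres, so no point belongs to $d+1$ of the sets. By Lebesgue's theorem, some component joins two opposite faces of the block. Such a component meets at least $N$ cells.

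Find such a component and output a point $t^*$ at which $f$ is largest on it. By (6), every $t$ in the component has

$$g(t)\le g(t^*)+c+5\gamma\le g(t^*)+1 .$$

Thus $t^*$ is a 1-peak. ∎

### 4.3. Proof of Theorem 2

In this subsection $n\ge1$ and $x\in Y^n$ are arbitrary.

Let $\mathbb A$ be the set of binary logarithms of positive real algebraic numbers. It is a vector space over $\mathbb Q$ containing $\mathbb Q$, with effective operations and decidable order. If $\eta\in\mathbb A^d$, then $\psi(\eta)$ and $L_{\theta^\eta}(x)$ belong to $\mathbb A$. All comparisons made by the algorithms below are between elements of $\mathbb A$, so ties can be detected.

We first need a net that also works at the boundary of the model.

**LEMMA 4.** *There is a constant $C_1$ such that, for every integer $J\ge1$, one can compute a finite set $V\subset\mathbb A^d$ with the following properties.*

(a) *For every $\theta\in\Theta$, some $v\in V$ has $D(\theta\,\|\,\theta^v)\le C_1/J^2$.*

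(b) *Each unit ball of $\mathbb R^Y$ contains $J\sqrt{\theta^v}$ for at most $C_1$ elements $v\in V$.*

(c) $|V|\le C_1J^d$.

*Proof.* For $y_0\in Y$ and $a\in\{0,\dots,J-1\}^Y$ put

$$\Pi(y_0,a):=\Big\{\eta\ \Big|\ a_y\le J\sqrt{\theta^\eta_y/\theta^\eta_{y_0}}\le a_y+1\ \text{ for all }y\Big\}.$$

These sets cover $\mathbb R^d$, since we can take $y_0$ to be a most probable letter.

The function $\log(\theta^\eta_y/\theta^\eta_{y_0})$ is affine in $\eta$, with gradient $T(y)-T(y_0)$. So $\Pi(y_0,a)$ is a polyhedron given by at most $2m$ inequalities. It contains no line, because each of these affine functions is bounded above on it and their gradients span $\mathbb R^d$. It has at most $4^m$ vertices. Let $V$ be the set of all vertices of all these polyhedra.

A vertex solves $d$ independent equations of the form $\log(\theta^\eta_y/\theta^\eta_{y_0})=2\log(i/J)$ with $1\le i\le J$. Thus $V\subset\mathbb A^d$ can be computed, and (c) holds.

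On $\Pi(y_0,a)$ we have $\theta^\eta_{y_0}\ge1/m$. Hence, for each $y_0$, confining $J\sqrt{\theta^\eta}$ to a unit ball leaves boundedly many choices of $a$. This gives (b).

By continuity it suffices to prove (a) for $\theta=\theta^\eta$ with $\eta\in\Pi:=\Pi(y_0,a)$. By Carathéodory's theorem, $\eta$ is a convex combination of at most $d+1$ vertices of $\Pi$ plus a recession direction. Choose a vertex $v$ with weight at least $1/(d+1)$. Then

$$\varphi(v)\le(d+1)\varphi(\eta)$$

for every affine function $\varphi$ that is nonnegative on $\Pi$.

Put $p_y:=\theta^\eta_y/\theta^\eta_{y_0}$ and $q_y:=\theta^v_y/\theta^v_{y_0}$, with sums $\bar p\ge1$ and $\bar q$. Then

$$\sum_y\Big(p_y\ln\frac{p_y}{q_y}-p_y+q_y\Big)=\bar p\,D(\theta^\eta\|\theta^v)\ln2+\Big(\bar p\ln\frac{\bar p}{\bar q}-\bar p+\bar q\Big)\ge D(\theta^\eta\|\theta^v)\ln2 .$$

If $a_y\ge1$, the $y$th term on the left is at most $(p_y-q_y)^2/q_y\le9/J^2$. If $a_y=0$, take $\varphi(\eta):=-\ln(J^2p_y)$. The term is then at most

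$$\frac{d\,\varphi(\eta)e^{-\varphi(\eta)}+1}{J^2}\le\frac{d+1}{J^2}.$$

This proves (a). ∎

Put $M:=(d+1)(2d^2+3)$. Let $B\ge M$ be an integer constant, to be fixed in Lemma 5. Take $J:=\lceil\sqrt{n/B}\,\rceil$ and the corresponding net $V$. Write $\pi(\theta):=J\sqrt\theta$, and call $\pi(\theta^v)$ the *position* of $v$. Abbreviate $\hat\theta(T(x))$ to $\hat\theta$ and $r_\theta(T(x))$ to $r_\theta$. Either $J=1$ or $J^2\le4n/B$, so (4) gives

$$|\pi(\theta)-\pi(\hat\theta)|^2\le2+4r_\theta/B. \tag{8}$$

Given *offsets* $o_v\in\{1,\dots,B\}$, put $A_v(x):=L_{\theta^v}(x)+o_v$. By (2) and Lemma 4(a),

$$\min_vA_v(x)\le L^*(x)+(C_1+1)B. \tag{9}$$

Call $v$ *active* for $x$ if $A_v(x)$ exceeds this minimum by at most $M$. An active $v$ has $r_{\theta^v}\le(C_1+2)B$. By (8), its position is within $R:=\sqrt{4C_1+10}$ of $\pi(\hat\theta)$. Note that $R$ does not depend on $B$.

**LEMMA 5.** *There is $B$ such that, for every $n$, one can compute offsets for which no $x\in Y^n$ has more than $d+1$ active elements.*

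*Proof.* Choose the offsets independently and uniformly. Consider the sets $W\subseteq V$ of $d+2$ elements whose positions are pairwise within $2R$. Call $W$ *bad* if, for some $x$, the numbers $A_v(x)$, $v\in W$, lie in an interval of length $M$. It suffices that no $W$ be bad.

Any $d+2$ points of $\mathbb R^d$ are affinely dependent. Choose coefficients $c_v$, $v\in W$, with $\sum c_v=0$, $\sum c_vv=0$ and $\max|c_v|=1$. Then

$$\sum_{v\in W}c_vA_v(x)=n\sum_{v\in W}c_v\psi(v)+\sum_{v\in W}c_vo_v$$

does not depend on $x$. If $W$ is bad, the absolute value of this sum is at most $(d+2)M$. Conditioning on all offsets except one with $|c_v|=1$, we find that $W$ is bad with probability at most $(2(d+2)M+1)/B$.

This event depends only on the offsets in $W$. By Lemma 4(b), the number of the other sets that meet $W$ is bounded independently of $n$ and $B$. The local lemma therefore applies when $B$ is large enough. Suitable offsets can then be found by exhaustive search. ∎

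Fix $B$ and these offsets. For $S\subseteq V$ with $1\le|S|\le d+1$, let $\eta_S$ be the average of the elements of $S$, and put

$$\theta_S:=\theta^{\eta_S},\qquad \bar A_S(x):=\frac1{|S|}\sum_{v\in S}A_v(x)-2d|S| .$$

The difference $\bar A_S(x)-L_{\theta_S}(x)$ does not depend on $x$. By convexity of $\psi$, it is at least $-2d(d+1)$. Round it up to the nearest number

$$\beta_S\in\mathbb Z+\frac{|S|}{d+1},$$

and put $F_S(x):=L_{\theta_S}(x)+\beta_S$. Thus $\bar A_S\le F_S<\bar A_S+1$.

Let $S(x)$ be the first set, in a fixed effective order, that minimizes $F_S(x)$. Our computable estimator is

$$E(x):=\theta_{S(x)} .$$

The cardinality of $S$ plays the role of a colour.

**LEMMA 6.** *Let $S=S(x)$. All elements of $S$ are active for $x$, and $F_S(x)\le^+L^*(x)$. If $S'\ne S$ and $|S'|=|S|$, then $F_{S'}(x)>F_S(x)+1$.*

*Proof.* Let $\alpha_1\le\alpha_2\le\cdots$ be the numbers $A_v(x)$ in increasing order. Let $\bar\alpha_i$ be the average of the first $i$ of them, and put $\Phi_i:=\bar\alpha_i-2di$. With $j:=|S|$, minimality gives

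$$\Phi_j\le F_S(x)<\Phi_i+1\qquad\text{for }1\le i\le\min(d+1,|V|). \tag{10}$$

Take $i=1$. Together with (9), this gives $F_S(x)\le^+L^*(x)$. It also gives

$$\alpha_j-\alpha_1\le j(\bar\alpha_j-\alpha_1)<(d+1)(2d^2+1)=M-2(d+1).$$

So the first $j$ elements are active.

We claim that $\alpha_{j+1}-\alpha_j>2j$ whenever $j<|V|$. If $j=d+1$, this follows from the last display, since $\alpha_{d+2}>\alpha_1+M$ by Lemma 5. If $j\le d$, inequality (10) with $i=j+1$ gives

$$\alpha_{j+1}-\bar\alpha_j=(j+1)(\bar\alpha_{j+1}-\bar\alpha_j)>(j+1)(2d-1).$$

For $j\ge2$, inequality (10) with $i=j-1$ gives

$$\alpha_j-\bar\alpha_j=(j-1)(\bar\alpha_j-\bar\alpha_{j-1})\le(j-1)(2d+1),$$

and the resulting bound is trivial for $j=1$. Subtracting, we obtain $\alpha_{j+1}-\alpha_j>4d-2j\ge2j$, as claimed.

Consequently, every $j$-element set $S'$ other than the set of the first $j$ elements has

$$F_{S'}(x)\ge\bar A_{S'}(x)>\Phi_j+2>F_S(x)+1,$$

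where the last step is (10) with $i=j$. In particular, $S$ is the set of the first $j$ elements. ∎

We now construct the coding scheme. Let $\mathcal S:=\{S(x)\mid x\in Y^n\}$. This family can be computed from $n$. For $S\in\mathcal S$, let $k_S\in\mathbb Z^Y$ be the integer part of the position of the first element of $S$.

The positions of the elements of any $S\in\mathcal S$ are pairwise within $2R$. By Lemma 4, boundedly many $S\in\mathcal S$ share any given $k_S$, and $|\mathcal S|\le^\cdot n^{d/2}$. Also $\beta_S=^+0$ on $\mathcal S$: we have seen the lower bound, and $\beta_{S(x)}\le F_{S(x)}(x)-L^*(x)\le^+0$.

For $S=S(x)$ and $S'\in\mathcal S$, write

$$G:=F_{S'}(x)-F_S(x)\ge0 .$$

Some $v\in S'$ has $A_v(x)\le F_{S'}(x)+2d(d+1)$, and hence $r_{\theta^v}\le^+G$. By (8), there is a constant $C_2$ such that $|k_S-k_{S'}|\le C_2(1+G)$.

Fix an optimal scheme $U_0$, write $K_0:=K_{U_0}$, and fix $0<\varepsilon\le1/(2d+2)$. Choose a rational $\tau>0$ so small that

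$$w(\rho):=(m+1)\log(1+\tau\rho)$$

is $(\varepsilon/C_2)$-Lipschitz on $[0,\infty)$. Define a smoothed complexity

$$\sigma_S:=C_3+\min_{k\in\mathbb Z^Y}\big(K_0(k\mid n)+w(|k-k_S|)\big).$$

The series $\sum_{k\in\mathbb Z^Y}2^{-w(|k|)}$ converges, and $\sum_k2^{-K_0(k\mid n)}\le1$. We can therefore fix the integer $C_3$ so that, for every $n$,

$$\sum_{S\in\mathcal S}2^{-\beta_S-\sigma_S}\le\tfrac12 .$$

For $S=S(x)$ and $S'\in\mathcal S$, the choice of $w$ gives

$$\sigma_S-\sigma_{S'}\le\varepsilon(1+G). \tag{11}$$

Moreover, for $S=S(x)$ and every computable $\theta\in\Theta$,

$$F_S(x)+\sigma_S\le^+L_\theta(x)+K_0(\theta\mid n). \tag{12}$$

Indeed, from $n$ and a Gödel number of $\theta$ we can compute $k\in\mathbb Z^Y$ within 1 of $\pi(\theta)$ in each coordinate. By (8), $|k-k_S|\le^\cdot1+\sqrt{r_\theta}$, so $\sigma_S\le^+K_0(\theta\mid n)+r_\theta$. Adding $F_S(x)\le^+L^*(x)$ and using (2) proves (12).

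Put $\lambda_S:=\lceil\beta_S+\sigma_S\rceil$, and compute a Gödel number $i_S$ of $\theta_S$. The pairs $(S,l)$ with $S\in\mathcal S$ and integer $l\ge\lambda_S$ can be enumerated given $n$. Their weights $2^{-l}$ sum to at most 1. Issue the request $(l,i_S)$ for each pair, and let $U_1$ be the scheme supplied by the Kraft–Chaitin theorem. Define

$$U(0p,n):=U_1(p,n),\qquad U(1^{C_4}p,n):=U_0(p,n),$$

and leave $U$ undefined elsewhere. For any $C_4\ge1$ this is an optimal scheme. By (12), we can choose $C_4$ so that, for $S=S(x)$ and all $\theta\in\Theta$,

$$\mathrm{DL}_{E(x)}(x)\le L_{\theta_S}(x)+\lambda_S+1\le L_\theta(x)+K_0(\theta\mid n)+C_4 .$$

Descriptions beginning with 1 can thus be ignored in computing $\mathrm{DL}(x)$, and

$$\mathrm{DL}(x)=1+\min_{S'\in\mathcal S}\big(L_{\theta_{S'}}(x)+\lambda_{S'}\big). \tag{13}$$

*Proof of* (a). Put $u_S:=\lambda_S-\beta_S\in[\sigma_S,\sigma_S+1)$, so that $L_{\theta_S}(x)+\lambda_S=F_S(x)+u_S$. By (13), it suffices to prove

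$$u_S-u_{S'}\le G+\frac d{d+1}$$

for $S=S(x)$ and every $S'\in\mathcal S$ other than $S$. By (11),

$$u_S-u_{S'}<1+\varepsilon(1+G).$$

If $G\ge1$, the right-hand side is at most $1+(1+G)/4\le G+1/2$, which is enough.

If $G<1$, then $|S'|\ne|S|$ by Lemma 6. By the choice of $\beta_S$ and $\beta_{S'}$, the difference $u_S-u_{S'}$ is then a multiple of $1/(d+1)$ and is not an integer. It is less than $1+2\varepsilon\le1+1/(d+1)$. Hence it is at most $d/(d+1)$.

*Proof of* (b). A set $S\in\mathcal S$ can be specified by its number in $\mathcal S$. Hence

$$\lambda_S\le^+K_0(k_S\mid n)\le^+\tfrac d2\log n .$$

Choose an integer constant $C_5$ such that $\bar\lambda:=\lceil\frac d2\log n\rceil+C_5$ bounds every $\lambda_S$.

There are at most $2^{\bar\lambda}$ pairs $(S,l)$ with $\lambda_S\le l\le\bar\lambda$, because their weights sum to at most 1. Given $n$ and the number of these pairs, we can enumerate all of them and so determine every $\lambda_S$. We can then find, for each $x$, a set $S'$ attaining the minimum in (13), and output $i_{S'}$. This estimator has excess zero and size at most $\bar\lambda+O(1)$. ∎

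### 4.4. Proof of Theorem 3

*Proof of* (a). We return to the notation of Subsection 4.1. Let $N\ge4$, and apply Lemma 2 with $c=\gamma=N^{-2}$. We show that, for large $n$, a table of an $(N^{-2},\delta)$-accurate estimator lets us compute a $b$-peak of every $N$-block, where $b$ does not depend on $N$. Choosing $N$ by Lemma 3 then proves (a) with $\varepsilon=N^{-2}$.

Assume $s\ge N$ and put $q:=\lfloor s/N\rfloor$. Let $t_0$ be the least corner of the block, and let $t_0,\dots,t_I$ be the points $t_0+(iq,0,\dots,0)$ that lie in it. They meet $N$ cells, and $I\le2N^2$. Write $\eta_i$ and $\xi_i$ for the first coordinates of $\eta(t_i)$ and $\xi(t_i)$.

By (3) and Lemma 1(b),

$$H(t):=g(t)+\ell(\hat\eta(t),t)=\min_\eta\big(\ell(\eta,t)+\kappa(\theta^\eta\mid n)\big).$$

The vector $\eta(t_i)$ attains this minimum at $t_i$ to within $2N^{-2}$. Using $\eta(t_i)$ as a candidate at $t_{i+1}$, and $\eta(t_{i+1})$ as a candidate at $t_i$, we get

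$$-q\eta_{i+1}-2N^{-2}\le H(t_{i+1})-H(t_i)\le-q\eta_i+2N^{-2}.$$

Sum over $i<l$ and use $|\xi_i-\eta_i|\le N^{-2}/s$. For every $l\le I$ this gives

$$\Big|H(t_l)-H(t_0)+q\sum_{i<l}\xi_i\Big|\le6+q|\eta_l-\eta_0| .$$

By Lemma 1(b) and (5),

$$q|\eta_l-\eta_0|\le^\cdot\frac sN\Big(\frac{Ns}n+\frac1s\Big)\le^\cdot1,$$

with constants independent of $N$. So the computable number

$$-q\sum_{i<l}\xi_i-\ell(\hat\eta(t_l),t_l)$$

differs from $g(t_l)-H(t_0)$ by at most a constant $b_0$ independent of $N$. Approximate each of these numbers to within 1, and output a point $t_l$ whose approximation is largest. It is a $(2b_0+2)$-peak.

*Proof of* (b). We may assume $\varepsilon\le1/(2d+2)$. Use the construction of Subsection 4.3 without rounding the code lengths. Let $\mathbf m(i\mid n)$ be the maximum of $2^{-C_4-K_0(i\mid n)}$ and of the numbers $2^{-\beta_S-\sigma_S}$ over the sets $S\in\mathcal S$ with $i_S=i$. This function is lower semicomputable, sums to at most 1, and dominates $2^{-C_4-K_0}$. It is therefore a universal semimeasure.

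For $S=S(x)$, the description length of $E(x)$ is at most $F_S(x)+\sigma_S$. By (12), when $C_4$ is large enough, this is at most $L_\theta(x)+K_0(\theta\mid n)+C_4$ for all $\theta\in\Theta$. By (11), for every $S'\in\mathcal S$ it is also at most

$$F_{S'}(x)-G+\sigma_{S'}+\varepsilon(1+G)\le F_{S'}(x)+\sigma_{S'}+\varepsilon .$$

Hence $\Delta(E,x)\le\varepsilon$. ∎
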